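# SHARP FORCING CONDITIONS FOR THE MODIFIED ARMIJO ALGORITHM WITH NORMALIZED GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study backtracking along the normalized gradient with trial lengths $1,q^{-1},q^{-2},\dots$, where a length $\alpha$ is accepted if it lowers the objective $\varphi$ by at least $\alpha\sigma(\|\nabla\varphi\|)$. R-linear convergence is known when the forcing function $\sigma(t)$ is of order $t$. We ask which nondecreasing functions $\sigma(t)=o(t)$ still guarantee it for strongly convex objectives with bounded, $\nu$-Hölder Hessian. The answer depends on the arithmetic of $q$. If $q$ is an odd integer, a forcing function of order $t^p$ suffices exactly when $p\le1+2\nu$, and for larger $p$ the worst-case number of iterations is of order $\log^2(1/\varepsilon)$. For every other rational $q$, and for almost every real $q$, it is necessary and sufficient that $\sigma$ dominate some power of $t$ near zero. For power forcing functions we settle every real $q>1$.

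**Keywords:** Nonlinear programming, forcing function, step-length algorithm, R-linear convergence, lower bound.

## 1. INTRODUCTION

We deal with the problem
$$\min\{\varphi(x)\mid x\in R^n\}$$
for $\varphi$ in the class $\mathcal F_\nu$, $0<\nu\le1$. This class consists of the $C^2$ functions, in any dimension, whose Hessian $H(x)$ is $\nu$-Hölder and satisfies $\mu I\preceq H(x)\preceq LI$ for some $0<\mu\le L$.

Put $g_k=\nabla\varphi(x_k)$ and $t_k=\|g_k\|$. The algorithm stops if $t_k=0$, and otherwise sets
$$x_{k+1}=x_k-\alpha_ks_k,\qquad s_k=g_k/t_k. \tag{1}$$
Here $q>1$ is fixed, and $\alpha_k$ is the largest of the numbers $\alpha=1,q^{-1},q^{-2},\dots$ that passes the test
$$\varphi(x_k)-\varphi(x_k-\alpha s_k)\ge\alpha\sigma(t_k). \tag{2}$$

This modification of Armijo's rule [1] is due to Djuranović-Miličić [5]; for forcing functions in general see [8]. Theorem 2 of [5] gives R-linear convergence when $\delta_1t\le\sigma(t)\le\delta_2t$ with $0<\delta_1<\delta_2<1$, for a class of bounded directions that includes (1). We determine how far the lower bound on $\sigma$ can be relaxed. Throughout,
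$$\sigma\text{ is nondecreasing},\quad 0<\sigma(t)\le\delta t\ \text{ for } t>0\text{ and some }\delta<1,\quad \sigma(t)=o(t)\ \text{ as }t\to0. \tag{3}$$

If $\|s_k\|$ may vary, as it may in [5], no such $\sigma$ suffices. For $\varphi(x)=x^2/2$ and small $x_0\neq0$, choose $|s_k|\in[1,q)$ so that one trial step has length $2|x_k|-2\sigma(|x_k|)$. That step is taken, and $|x_{k+1}|/|x_k|\to1$. For the directions (1) and $\sigma(t)\asymp t^p$, summing (2) bounds the number of iterations needed to reach $t_k<\varepsilon$ only by $O(\varepsilon^{1-p})$. We shall see that it is always $O(\log^2(1/\varepsilon))$.

It is known that a small Armijo constant can make backtracking slow [7], and that a zero constant permits limit cycles on nonconvex functions [10]. In pattern search, a lattice of steps can replace sufficient decrease in proofs of convergence [11], and rationality of the mesh factor matters there [3]. The R-linear rate for direct search in [6] uses sufficient decrease. Closest to our analysis is [2], which shows that normalized gradient steps of fixed length on a quadratic typically approach a two-cycle along the leading eigenvector. We know of no earlier linear rate for (1)–(2) with $\sigma(t)=o(t)$.

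**Definition 1.** For a run of the algorithm, let $N(\varepsilon)$ be the number of indices with $t_k\ge\varepsilon$. The pair $(q,\sigma)$ is *linear on $\mathcal F_\nu$* if $N(\varepsilon)=O(\log(1/\varepsilon))$ for every $\varphi\in\mathcal F_\nu$ and every $x_0$. The constant may depend on $\varphi$ and $x_0$.

By (5) below, this means that every infinite run converges at least R-linearly.

**Definition 2.** A *power* is a number $q^i$ with $i$ an integer. For real $\xi\ne0$, let $\alpha(\xi)$ be the largest power not exceeding $2|\xi|$, and put
$$G(\xi)=\xi-\alpha(\xi)\operatorname{sgn}\xi,\qquad G(0)=0.$$
For a power $\ell$, the points $\pm\ell/2$ are *critical of level $\ell$*; the map $G$ interchanges them. Put
$$\gamma=\frac12-\frac1q,\qquad d_m=\inf_{i\ge0}\Big||G^i(\gamma)|-\frac{q^{-m}}2\Big|\quad(m\ge1).$$
The base $q$ is *nonresonant* if $d_m\ge C^{-m}$ for some $C$ and all $m$, and *resonant* otherwise. It is *exactly resonant* if some $d_m=0$.

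The map $G$ describes the algorithm on $x^2/2$ with $\sigma=0$. It is odd, and $G(q\xi)=qG(\xi)$. A run that oscillates near $\pm\ell/2$ eventually leaves for $\pm\gamma\ell$. For $q=2$ this is the minimizer, whereas for $q=3$ it is the next critical point. Nonresonance is a slow-recurrence condition of the kind used in [4].

**Lemma 1.**

a) Along an orbit of $G$, the moduli and the lengths $\alpha(\xi)$ do not increase. Until a critical point is met, each length is used fewer than $q$ times. Hence an orbit meets a critical point or tends to $0$.

b) Odd integers $q\ge3$ are exactly resonant. All other rational $q>1$, and almost all real $q>1$, are nonresonant.

**Proof:** a) The length $\ell$ is used when $\ell/2\le|\xi|<q\ell/2$. From a noncritical point it either lowers the modulus by $\ell$ or takes it below $\ell/2$.

b) For odd $q$, exactly $(q-3)/2$ steps lead from $\gamma$ to $1/(2q)$.

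For any $q$, let $\xi=G^i(\gamma)$ lie within $cq^{-m}$ of $\pm q^{-m}/2$, where $c=c(q)$ is small. No earlier step was shorter than $q^{-m}$. Indeed, such a step would start at a modulus in $[|\xi|,q^{-m}/2)$ and end at a modulus at most $(|\gamma|+c)q^{-m}<|\xi|$. Hence $2q^m\xi\mp1=P(q)$, where $P$ is a monic integer polynomial of degree $m$. Its constant term is odd, its other nonleading coefficients are even, and by a) all coefficients are at most $2q+5$ in modulus. It suffices to prove $|P(q)|\ge C^{-m}$.

If $q$ is an even integer, $P(q)$ is odd. If $q$ is rational with denominator $b>1$, then $P(q)\ne0$ because $P$ is monic, so $|P(q)|\ge b^{-m}$.

For real $q\in[q_0,q_1]\subset(1,\infty)$ we use a standard root count. By Jensen's formula for $z^mP(1/z)$, the number of roots of $P$ with modulus at least $\sqrt{q_0}$ is bounded independently of $m$. The other roots are at distance at least $q_0-\sqrt{q_0}$ from $q$. All the admissible polynomials of degree $m$ together have at most $C_1^m$ roots. By the Borel–Cantelli lemma, almost every $q$ is at distance at least $c(q)(2C_1)^{-m}$ from these roots for every $m$. Factoring $P$ gives the bound. ∎

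## 2. THE RATE OF CONVERGENCE OF THE ALGORITHM

Fix an infinite run. Assume that the minimizer is $0$ and that $\varphi(0)=0$. Write $H=H(0)$ and $f_k=\varphi(x_k)$. In this section the positive constants $c,C$ may depend on $q,\sigma,\nu,\varphi,x_0$, and we freely discard finitely many steps. Define
$$\psi(t)=\max\Big\{0,\log\frac{t^{1+2\nu}}{\sigma(t)}\Big\},\qquad J(\varepsilon)=\int_\varepsilon^1(1+\psi(t))\frac{dt}t. \tag{4}$$

The test (2) is passed if $\alpha\le2(1-\delta)t_k/L$ and failed if $\alpha>2t_k/\mu$. Since $\sum\alpha_k\sigma(t_k)<\infty$, it follows that $t_k\to0$. Thus
$$\alpha_k\asymp t_k\asymp\|x_k\|\asymp\sqrt{f_k},\qquad t_j\le Ct_k\quad(j\ge k). \tag{5}$$
Also $g_k=Hx_k+O(t_k^{1+\nu})$. Hence, for every $H$-invariant subspace $V$,
$$\operatorname{dist}(x_{k+1},V)\le C\big(\operatorname{dist}(x_k,V)+t_k^{1+\nu}\big). \tag{6}$$

Let $\Delta_k$ be the distance from $x_k$ to the union of the eigenspaces of $H$, and let $w_k=\|x_{k+2}-x_k\|$. Given $\eta>0$, call step $k$ *slow* if $f_{k+1}\ge(1-\eta)f_k$, and *fast* otherwise.

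**Lemma 2.** There are $\eta,\rho\in(0,1)$ and $K$ with the following property. Every maximal string of slow steps is finite. If it has more than $K$ steps, then all but at most $K$ of its indices form an interval $[a,b]$, called a *stall*, where $b+1$ is the last step of the string. The steps $a,\dots,b+1$ have a common length $\ell$, and for $a\le j\le k\le b$,
$$w_k\le2\rho^{k-j}w_j, \tag{7}$$
$$\ell\sigma(t_k)\le f_k-f_{k+2}\le Cw_k^2, \tag{8}$$
$$w_k+\ell^{1+\nu}\asymp\Delta_k+\ell^{1+\nu}. \tag{9}$$

**Proof:** The constants in the $O$-terms below do not depend on $\eta$, which will be small. We may assume $\|H(x)-H\|\le\eta$ on a ball containing all the points considered.

*Approach to an eigenvector.* Put $\lambda_k=\langle Hs_k,s_k\rangle$ and $r_k=Hs_k-\lambda_ks_k$, so that $r_k\perp s_k$. For a slow step, Taylor's formula and (5) give
$$\alpha_k=(2+O(\eta))\frac{t_k}{\lambda_k},\qquad g_{k+1}=-t_k\Big(s_k+\frac{2r_k}{\lambda_k}+O(\eta)\Big). \tag{10}$$
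Thus a slow step is nearly the doubled Cauchy step studied in [9]. If $\|r_k\|\ge\eta^{1/3}$, then $t_{k+1}^2\ge(1+\eta)t_k^2$. By (5), this can happen only a bounded number of times in succession.

Let $a$ be the first index of the string with $\|r_a\|<\eta^{1/3}$, and let $\ell=\alpha_a$. Then $s_a=e+O(\eta^{1/3})$ for a unit eigenvector $e$ of $H$, with eigenvalue $\lambda$. By (10), both $x_a$ and $-x_{a+1}$ equal $\ell e/2+O(\eta^{1/3}\ell)$.

*Contraction.* Put $\zeta=\eta^{1/4}$. We prove by induction that, from $a$ to the end of the string,
$$\|x_k-(-1)^{k-a}\ell e/2\|\le\zeta\ell. \tag{11}$$
Suppose this holds up to the index $k+1$ of the string. For $a\le j\le k+1$ we get $t_j/\ell=\lambda/2+O(\zeta)$, and (10) gives $\alpha_j=\ell(1+O(\zeta))$. Both $\alpha_j$ and $\ell$ are powers, so $\alpha_j=\ell$.

For $a\le j\le k$ put $D_j=x_{j+2}-x_j=-\ell(s_j+s_{j+1})$. Since the directions are unit vectors, $-\langle g_j,D_j\rangle=t_j\|D_j\|^2/(2\ell)$ exactly. Therefore
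$$f_j-f_{j+2}=\frac\lambda4\|D_j\|^2-\frac12\langle HD_j,D_j\rangle+O(\zeta\|D_j\|^2).$$
Together with (2), this proves (8). The left side is positive, so $\langle HD_j,D_j\rangle\le\frac34\lambda\|D_j\|^2$. If $\Pi$ is the orthogonal projection onto the sum of the eigenspaces with eigenvalues below $\lambda$, we conclude that
$$\|\Pi D_j\|\ge\tfrac12\|D_j\|.$$

For $j<k$ we have $D_{j+1}=D_j-\ell(s_{j+2}-s_j)$. The derivative of $s=\nabla\varphi/\|\nabla\varphi\|$ is $(I-ss^T)H(x)/\|\nabla\varphi\|$, and $\Pi e=0$. Integrating along $[x_j,x_{j+2}]$ gives
$$\Pi D_{j+1}=(I-2H/\lambda)\Pi D_j+O(\zeta\|D_j\|).$$
The matrix $I-2H/\lambda$ has norm less than $1$ on the range of $\Pi$. For small $\eta$, therefore, $\|\Pi D_{j+1}\|\le\rho\|\Pi D_j\|$, with $\rho<1$ depending only on $H$. This proves (7) up to the index $k$.

Since $w_a=O(\eta^{1/3}\ell)$, summing (7) puts $x_{k+2}$ within $O(\eta^{1/3}\ell)$ of $(-1)^{k-a}\ell e/2$. This completes the induction. The string is finite because $\alpha_k\to0$.

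*Proof of (9).* Write $x_k=z+y$, with $z$ in the eigenspace $V$ of $\lambda$ and $y\perp V$. By (11), $\|y\|=\Delta_k$. Both $s_k$ and $-s_{k+1}$ equal $z/\|z\|+O(\Delta_k/\ell+\ell^\nu)$, so $w_k=O(\Delta_k+\ell^{1+\nu})$. Conversely, the component of $D_k$ in $V^\perp$ is
$$\big((I-2H/\lambda)^2-I\big)y+O(\zeta\|y\|+\ell^{1+\nu}),$$
and the matrix here is invertible on $V^\perp$. ∎

**Lemma 3.** If the indices $k<k'$ belong to stalls, then
$$(k'-k)\log\frac1\rho\le C\Big(1+\log\frac{f_k}{f_{k'}}\Big)+\log\frac{w_k}{w_{k'}}+\sum_j\max\Big\{0,\log\frac{\alpha_j^{1+\nu}}{w_j}\Big\}, \tag{12}$$
where $j$ runs over the last indices of stalls, with $k\le j<k'$.

**Proof:** The number $F$ of fast steps between $k$ and $k'$ is at most $C\log(f_k/f_{k'})$. The interval $[k,k']$ splits into at most $F+1$ segments inside stalls and the gaps between them. The gaps have total length $O(F)$.

On a segment of length $T$, the quantity $\log w$ falls by at least $T\log(1/\rho)-\log2$, by (7). On a gap from $j$ to $j'$, relations (6) and (9) give $w_{j'}\le C^{j'-j}\max\{w_j,\alpha_j^{1+\nu}\}$. Adding these estimates gives (12). ∎

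**Theorem 1.** Let $q>1$, let $\sigma$ satisfy (3), and let $\varphi\in\mathcal F_\nu$. Then every run satisfies $N(\varepsilon)\le CJ(c\varepsilon)$ for small $\varepsilon$.

**Proof:** Consider the indices up to the last one with $t_i\ge\varepsilon$. By (5), all of them have $t_i\ge c\varepsilon$. They include $O(\log(1/\varepsilon))$ fast steps, and hence $O(\log(1/\varepsilon))$ indices outside stalls.

Apply (12) to the first and last indices $k,k'$ in this range that belong to stalls, if there are any. By (8), $\log(\alpha_j^{1+\nu}/w_j)\le C+\psi(t_j)/2$ at every index of a stall. Thus
$$N(\varepsilon)\le C\log(1/\varepsilon)+C\psi(t_{k'})+C\sum_j\psi(t_j).$$
Since $\sigma$ is nondecreasing, $\psi(\tau)\le C\int_{\tau/2}^{\tau}(1+\psi(t))\,dt/t$. Any two stalls are separated by a fast step, so the intervals $[t_j/2,t_j]$ have bounded overlap. The assertion follows. ∎

**Theorem 2.** Let $q$ be nonresonant. Let $\sigma$ satisfy (3), and suppose that $\sigma(t)\ge t^p$ near $0$ for some $p$. Then $(q,\sigma)$ is linear on $\mathcal F_\nu$.

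**Proof:** Call a stall with step length $\ell$ *deep* if $w_j\le\ell^{1+\nu}$ at its last index $j$. Only deep stalls contribute to the sum in (12), and by (8) each contributes $O(\log(1/\ell))$. In the setting of the preceding proof, the other terms of (12) are $O(\log(1/\varepsilon))$. It therefore suffices to find $\beta>0$ such that the step lengths $\ell,\ell'$ of consecutive deep stalls satisfy $\ell'\le\ell^{1+\beta}$ whenever $\ell$ is small. The numbers $\log(1/\ell)$ then grow geometrically, and their sum is $O(\log(1/\varepsilon))$.

Suppose that $\ell'=q^{-m}\ell>\ell^{1+\beta}$, and put $M=|m|+1$. By (5), $m\ge-C$, so $M\le C+\beta\log_q(1/\ell)$. We choose $\beta$ so small that $C^M\ell^\nu\to0$ as $\ell\to0$, for each of the finitely many constants $C$ below. These constants do not depend on $\beta$.

*The number of intervening steps.* Let $k$ be the last index of the first stall. Let $k'$ be the first index of the second stall with $w_{k'}\le(\ell')^{1+\nu}$. Let $k''$ be the last index before $k'$ that belongs to any stall. Then $k'-k''=O(M)$, and either $k''=k$ or
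$$w_{k''}>\alpha_{k''}^{1+\nu}\ge c(\ell')^{1+\nu}.$$
In the latter case apply (12) to $k,k''$. Only $j=k$ contributes to the sum, and the last two terms add up to $\log(\ell^{1+\nu}/w_{k''})\le CM$. In both cases $k'-k=O(M)$.

*The two endpoints.* By (9), $x_k=\xi e+O(\ell^{1+\nu})$ for some $\xi>0$ and some unit eigenvector $e$, with eigenvalue $\lambda$. By Taylor's formula and (8),
$$0<f_k-f_{k+1}=\lambda\ell\big(\xi-\ell/2+O(\ell^{1+\nu})\big)\le C\ell^{2+2\nu}.$$
The same reasoning applies at $k'$. Hence
$$x_k,\ x_{k+2}=\ell e/2+O(\ell^{1+\nu}),\qquad \|x_{k'}\|=\ell'/2+O(\ell^{1+\nu}). \tag{13}$$

*Reduction to $G$.* For $k\le i\le k'$, relation (6) gives $\operatorname{dist}(x_i,Re)\le E:=C^M\ell^{1+\nu}$. Here $E=o(\ell')$, while $\|x_i\|\ge c\ell'$. With $\xi_i=\langle x_i,e\rangle$ we obtain, for $\alpha\le2t_i/\mu$,
$$\xi_{i+1}=\xi_i-\alpha_i\operatorname{sgn}\xi_i+O(E),\qquad f_i-\varphi(x_i-\alpha s_i)=\lambda\alpha\big(|\xi_i|-\alpha/2+O(E)\big). \tag{14}$$

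At step $k+2$, all powers above $\ell$ fail the test and $\ell/q$ passes it. This step is fast, so its length is not $\ell$. Hence $\xi_{k+3}=\gamma\ell+O(E)$.

Since $f_i=(1+o(1))\lambda\xi_i^2/2$ decreases and $|\gamma|<1/2$, it follows that $m\ge1$ and that $t_i\le t_k$ for $k+3\le i\le k'$. For these $i$, (8) gives $\sigma(t_i)\le C\ell^{1+2\nu}$. By (14), the test is therefore passed if $\alpha\le2|\xi_i|-CE$ and failed if $\alpha\ge2|\xi_i|+CE$.

Only critical points of level at least $c\ell'$ are relevant to these tests. By nonresonance, the $G$-orbit of $\gamma\ell$ stays at distance at least $C^{-M}\ell$ from them, and $ME=o(C^{-M}\ell)$. By induction on $i$, the algorithm chooses the same lengths as $G$, and
$$\xi_i=\ell\,G^{i-k-3}(\gamma)+O((i-k)E),\qquad k+3\le i\le k'.$$
At $i=k'$, (13) now gives $\ell d_m=O(ME)$. This contradicts nonresonance. ∎

## 3. EXAMPLES OF SLOW CONVERGENCE

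All the examples are perturbations of
$$Q(z)=\tfrac12\langle Az,z\rangle=\tfrac12u^2+\tfrac18v^2,\qquad z=(u,v)\in R^2.$$
Write $|z|_Q=\sqrt{2Q(z)}$. On $Q$, with $t=\|Az\|$ and $s=Az/t$, the test (2) reads
$$\frac\alpha2\le\frac{t-\sigma(t)}{\langle As,s\rangle}. \tag{15}$$

Fix $\theta<1$ such that $\theta>\max\{2|\gamma|,1-1/q\}$ and $\theta(1+\theta)>2/q$. A *piece* is a finite run $z_0,\dots,z_r$, $r\ge1$, of the algorithm on $Q$ such that $|z_r|_Q\le\theta|z_{r-1}|_Q$. Its *radius* is $|z_{r-1}|_Q$. We first join pieces by cut-off perturbations, a device familiar from closing lemmas in dynamics.

**Lemma 4.** For every $B$ there is $R_*>0$ with the following property. Let $P_1,P_2,\dots$ be pieces with radii $R_j$. Suppose that $P_1$ starts within $R_*$ of the origin, and that $P_{j+1}$ starts within $BR_j^{1+\nu}$ of the end of $P_j$. Then some $\varphi\in\mathcal F_\nu$ on $R^2$ has a run whose gradients are, in order, the gradients of $Q$ at the nonfinal points of $P_1,P_2,\dots$

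**Proof:** Here $o(1)$ refers to $R_*\to0$ and is uniform in $j$. Let $h_j$ be the start of $P_{j+1}$ minus the end of $P_j$. We have $R_{j+1}\le(\theta+o(1))R_j$, so
$$y_j:=\sum_{i\ge j}h_i=O(R_j^{1+\nu}).$$
Choose $\theta<\theta_1<\theta_2<1$ and a smooth function $\chi$ that equals $0$ on $[0,\theta_1]$ and $1$ on $[\theta_2,\infty)$. Put
$$\varphi(x)=Q(x)-\sum_j\chi(|x|_Q/R_j)\langle Ah_j,x\rangle.$$

The series converges locally in $C^2$. The Hessian of its $j$-th term is $O(R_j^\nu)$, has Lipschitz constant $O(R_j^{\nu-1})$, and is supported in the annulus $\theta_1R_j\le|x|_Q\le\theta_2R_j$. These annuli are disjoint. Hence $\varphi\in\mathcal F_\nu$ and $\varphi=(1+o(1))Q$. Moreover, with $R_0=\infty$,
$$\varphi(x)=Q(x-y_j)-Q(y_j)\quad\text{on}\quad\Omega_j=\{\theta_2R_j\le|x|_Q\le\theta_1R_{j-1}\}.$$

Let $z$ be a nonfinal point of $P_j$. Then $R_j\le|z|_Q\le(\theta+o(1))R_{j-1}$, so $x=y_j+z$ is interior to $\Omega_j$ and $\nabla\varphi(x)=\nabla Q(z)$. Compare the test for $\varphi$ at $x$ with the test for $Q$ at $z$, for the same $\alpha$.

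- If $x-\alpha s\in\Omega_j$, the two tests are identical.
- If $|x-\alpha s|_Q>\theta_1R_{j-1}$, both functions increase, and both tests fail.
- If $|x-\alpha s|_Q<\theta_2R_j$, both functions decrease by at least $c|z|_Q^2$. Since $\alpha\sigma(t)=o(|z|_Q^2)$, both tests are passed.

Thus $y_j+P_j$ is a run on $\varphi$. It ends where $y_{j+1}+P_{j+1}$ begins. ∎

**Lemma 5.** Let $\xi_k=G^k(\xi_0)$, where $|\xi_0|$ is sufficiently small. Suppose that the first critical point of this orbit is $\xi_r$, of level $\ell$. Suppose also that the earlier points are at distance at least $\ell^{1+3\nu/2}+2\sigma(2|\xi_0|)$ from all critical points. Then there is a piece such that

- it starts at $(\xi_0,0)+O(\ell^{1+\nu})$ and ends at $(\pm\gamma\ell,0)+O(\ell^{1+\nu})$;
- it has at least $c(1+\psi(\ell))$ steps;
- its radius, and the gradient norms at its nonfinal points, are at least $\ell/3$.

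We call it a *stalling piece of level $\ell$*.

**Proof:** By Lemma 1, $r=O(\log(1/\ell))$, so $W:=(r+1)\ell^{1+2\nu}=o(\ell^{1+3\nu/2})$. For the moment, ignore the test and take normalized gradient steps with the prescribed lengths $\alpha_k=\alpha(\xi_k)$. Start from
$$z_0=(\xi_0+\omega_0,\ \ell^{1+\nu}),\qquad|\omega_0|\le W,$$
and write $z_k=(\xi_k+\omega_k,v_k)$.

Note that $\ell\le\alpha_k\le2|\xi_k|$, with equalities for $k\ge r$. As long as $|\omega_k|\le2W$ and $0<v_k\le v_0$, we have, uniformly in $k$,
$$v_{k+1}=\Big(1-(1+o(1))\frac{\alpha_k}{4|\xi_k|}\Big)v_k,\qquad \omega_{k+1}-\omega_k=(1+o(1))\frac{\alpha_kv_k^2}{32\xi_k^2}\operatorname{sgn}\xi_k. \tag{16}$$
Thus $v_k/3\le v_{k+1}\le v_k$ for all $k$, and $v_{k+1}=(\frac12+o(1))v_k$ for $k\ge r$. It follows that $\sum|\omega_{k+1}-\omega_k|\le W/2$, so (16) holds for every $k$.

The sequence $\omega_k$ converges uniformly in $\omega_0$. Its limit is continuous in $\omega_0$ and has opposite signs at $\omega_0=\pm W$. Choose $\omega_0$ so that the limit is $0$. For $k\ge r$ the signs of $\xi_k$ alternate, and (16) gives
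$$\omega_k\operatorname{sgn}\xi_k=-\frac{v_k^2}{8\ell}\Big(\sum_{i\ge0}(-\tfrac14)^i+o(1)\Big)=-\Big(\frac1{10}+o(1)\Big)\frac{v_k^2}\ell.$$
Hence $Q(z_k)=\ell^2/8+(\frac3{40}+o(1))v_k^2$, and
$$Q(z_k)-Q(z_{k+1})=\Big(\frac9{160}+o(1)\Big)v_k^2\ge\frac{9^{-k}\ell^{2+2\nu}}{20}\qquad(k\ge r). \tag{17}$$

Now restore the test. For $k<r$, the right side of (15) differs from $|\xi_k|$ by at most $O(W)+2\sigma(2|\xi_0|)$. By hypothesis, the algorithm therefore chooses $\alpha(\xi_k)$.

For $k\ge r$ we have $\ell/3\le t_k\le\ell$. Powers above $\ell$ fail the test, and $\ell/q$ passes it. Since $v_k\to0$, there is a first $k_*\ge r$ at which $\ell$ fails. By (17),
$$9^{k_*}>\frac{\ell^{1+2\nu}}{20\sigma(\ell)},$$
so $k_*+1\ge c(1+\psi(\ell))$. The step of length $\ell/q$ from $z_{k_*}$ ends at $(\pm\gamma\ell,0)+O(\ell^{1+\nu})$. It completes a piece because $2|\gamma|<\theta$. ∎

**Lemma 6.** Let $t$ be sufficiently small, $\sigma(2t)\le t^{1+2\nu}$ and $|\xi|\le t/2$. Suppose that the $G$-orbit of $\xi$ comes within $t^{1+\nu}$ of a critical point of level $\ell_0\ge t^3$. Then a stalling piece starts at $(\xi,0)+O(t^{1+\nu})$, and its level satisfies $\ell_0\le\ell\le2|\xi|+4t^{1+\nu}$. The condition on the orbit always holds with some $\ell_0\ge t^2/q$.

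**Proof:** We use the following operation. Suppose that an orbit comes within $d$ of $\pm\ell_0/2$, for the first time at index $i$. Its earlier points have modulus greater than $\ell_0/2+d$. Slide the starting point so that the $i$-th point moves towards that critical value. The points of index at most $i$ move by the same translation until an earlier point becomes critical or the $i$-th point arrives. So a shift of at most $d$ gives an orbit whose first critical point has level at least $\ell_0$ and index at most $i$.

Apply this with $d=t^{1+\nu}$. By Lemma 1, the resulting index is $O(\log(1/t))$. If an earlier point lies within $\tau=t^{1+5\nu/4}$ of a critical point, apply the operation again, to its nearest critical point, with $d=\tau$. This lowers the index and does not lower the level.

After $O(\log(1/t))$ repetitions, all earlier points are farther than $\tau$ from the critical points. The total shift is at most $2t^{1+\nu}$, which gives the bound on $\ell$. In particular $\ell\le2t$, so $\tau\ge\ell^{1+3\nu/2}+2\sigma(2t)$, and Lemma 5 applies.

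For the last assertion, let $\ell_1$ be the largest power not exceeding $t^2$. Every orbit either meets a critical point of level at least $\ell_1$ or enters $[-\ell_1/2,\ell_1/2]$. ∎

**Lemma 7.** If $|\xi|$ is sufficiently small and $0<t<|\xi|$, there is a piece on the $u$-axis that starts at $(\xi,0)$, ends in $|u|\le t/2$, and has radius at least $\theta t/2$.

**Proof:** On the axis, (15) gives $|u_k|/q\le\alpha_k<2|u_k|$. So $|u_{k+1}|>\theta|u_k|$ forces $\alpha_k>(1+\theta)|u_k|$. Two consecutive steps of this kind would have opposite directions and, since $\theta(1+\theta)>2/q$, equal lengths. This is impossible because $Q$ strictly decreases. Hence we may stop at the first point with $|u|\le t/2$, or at the next one. ∎

**Theorem 3.** Let $\sigma$ satisfy (3). In each of the following cases there are a function $\varphi\in\mathcal F_\nu$ on $R^2$ and a run with the stated property.

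a) If $q$ is exactly resonant, then $N(\varepsilon)\ge cJ(C\varepsilon)$ for all small $\varepsilon$.

b) If $q>1$ is arbitrary and no $p$ satisfies $\sigma(t)\ge t^p$ near $0$, then the convergence is not R-linear.

c) If $q$ is resonant and $\sigma(t)=O(t^p)$ for some $p>1+2\nu$, then the convergence is not R-linear.

**Proof:** In each case we list pieces and join them by Lemma 4. Lemmas 5–7 provide a constant $B$ that does not depend on the starting scale, which we take sufficiently small.

a) Let $d_m=0$. By Lemma 1 the infimum is attained. Put $\ell_j=q^{-mj}$. The orbit of $\pm\gamma\ell_{j-1}$ meets a critical point of level $\ell_j$, and before that it stays at distance at least $c\ell_j$ from the critical points. For all large $j$, Lemma 5 gives stalling pieces of levels $\ell_j$, whose signs can be chosen so that they fit together. Hence
$$N(\varepsilon)\ge c\sum_{j\ge j_0,\ \ell_j\ge3\varepsilon}(1+\psi(\ell_j)).$$
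On $[\ell_j,\ell_{j-1}]$ we have $\psi(t)\le\psi(\ell_j)+C$, and the assertion follows.

b) Since $\mathcal F_1\subset\mathcal F_\nu$, we may take $\nu=1$. Choose a rapidly decreasing sequence of numbers $t$ along which $\log(1/\sigma(2t))/\log(1/t)\to\infty$.

For each $t$, first use Lemma 7 to descend to $|u|\le t/2$. Start this descent from a nonzero point of the axis within the permitted distance of the preceding endpoint. Then use Lemma 6 to append a stalling piece of level $\ell\in[t^2/q,2t]$. We obtain
$$N\Big(\frac{t^2}{3q}\Big)\ge c\log\frac{t^6}{q^3\sigma(2t)},$$
which is not $O(\log(1/t))$.

c) By a), we may assume that all $d_m>0$. Then $\Lambda_m=m^{-1}\log(1/d_m)$ is unbounded. Take $m$ with $\Lambda_m$ large, and put $T=(2d_m)^{1/(4\nu)}$, so that $q^m\le1/T$. As in b), descend to $|u|\le T/2$ and append a stalling piece with level in $[T^2/q,2T]$.

Suppose that the latest level $\ell$ is at least $T^4$. The orbit of $\pm\gamma\ell$ then comes within $2d_m\ell\le\ell^{1+\nu}$ of a critical point of level $q^{-m}\ell\ge\ell^3$. Lemma 6, with $t=\ell$, appends a stalling piece with level in $[q^{-m}\ell,\ell)$.

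Continuing, we obtain at least $c\log(1/T)/m\ge c'\Lambda_m$ pieces with levels in $[T^4,2T]$. Since $p>1+2\nu$, each has at least $c\log(1/T)$ steps. Thus
$$N(T^4/3)\ge c\Lambda_m\log(1/T).$$
Repeat the construction along a sparse sequence of $m$ with $\Lambda_m\to\infty$. ∎

**Theorem 4.** Let $0<\nu\le1$ and $q>1$, and let $\sigma$ satisfy (3). For the algorithm (1)–(2) the following hold.

a) If $\sigma(t)\asymp t^p$ near $0$, with $p>1$, then $(q,\sigma)$ is linear on $\mathcal F_\nu$ if and only if $p\le1+2\nu$ or $q$ is nonresonant.

b) If $q$ is nonresonant, in particular if it is rational and not an odd integer, then $(q,\sigma)$ is linear on $\mathcal F_\nu$ if and only if $\sigma(t)\ge t^p$ near $0$ for some $p$.

c) If $q$ is exactly resonant, in particular if it is an odd integer, then $(q,\sigma)$ is linear on $\mathcal F_\nu$ if and only if $J(\varepsilon)=O(\log(1/\varepsilon))$. If $\sigma(t)\asymp t^p$ with $p>1+2\nu$, then every run has $N(\varepsilon)=O(\log^2(1/\varepsilon))$, and some run in $R^2$ has $N(\varepsilon)\asymp\log^2(1/\varepsilon)$.

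**Proof:** For $\sigma(t)\asymp t^p$, the integral (4) is of order $\log(1/\varepsilon)$ if $p\le1+2\nu$, and of order $\log^2(1/\varepsilon)$ otherwise. Part a) now follows from Theorems 1, 2 and 3c. Part b) follows from Theorems 2 and 3b, and part c) from Theorems 1 and 3a. The special cases come from Lemma 1. ∎

## 4. CONCLUSION

With normalized gradients, the hypothesis $\sigma(t)\ge\delta_1t$ of [5] is much stronger than R-linear convergence requires. On strongly convex objectives with bounded Lipschitz Hessian, a cubic forcing function suffices for every base. With $q=3$ no higher power suffices, while with $q=2$ every power does. For no base does a forcing function that fails to dominate some power suffice.

Our upper bounds are asymptotic, and their constants depend on the objective, including the gaps in the spectrum of its Hessian at the minimizer. The examples are claimed only to have the stated Hölder regularity at the minimizer. We have not determined the thresholds for infinitely differentiable or analytic objectives.

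## REFERENCES

[1] Armijo, L., "Minimization of functions having Lipschitz continuous first partial derivatives", Pacific Journal of Mathematics, 16 (1966) 1-3.

[2] Arora, S., Li, Z., and Panigrahi, A., "Understanding gradient descent on edge of stability in deep learning", arXiv:2205.09745, 2022.

[3] Audet, C., "Convergence results for generalized pattern search algorithms are tight", Optimization and Engineering, 5 (2004) 101-122.

[4] Benedicks, M., and Carleson, L., "The dynamics of the Hénon map", Annals of Mathematics, 133 (1991) 73-169.

[5] Djuranović-Miličić, N.I., "A modified step-length algorithm in nonlinear programming", Yugoslav Journal of Operations Research, 10 (2000) 257-268.

[6] Dodangeh, M., and Vicente, L.N., "Worst case complexity of direct search under convexity", Mathematical Programming, 155 (2016) 307-332.

[7] Orseau, L., and Hutter, M., "Line search for convex minimization", arXiv:2307.16560, 2023.

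[8] Ortega, J., and Rheinboldt, W., Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

[9] Raydan, M., and Svaiter, B.F., "Relaxed steepest descent and Cauchy-Barzilai-Borwein method", Computational Optimization and Applications, 21 (2002) 155-167.

[10] Surjanovic, N., Bouchard-Côté, A., and Campbell, T., "AutoGD: automatic learning rate selection for gradient descent", arXiv:2510.09923, 2025.

[11] Torczon, V., "On the convergence of pattern search algorithms", SIAM Journal on Optimization, 7 (1997) 1-25.
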